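# Implicit differentiation of the Graphical Lasso without non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons exactement quand la formule de différentiation implicite du Graphical Lasso est valable. En dimension $p$, elle l'est hors d'un ensemble fini de pénalités, de cardinal maximal $2^{\Theta(p^2)}$.

**Abstract.** We determine exactly when the implicit differentiation formula for the Graphical Lasso is valid. For every $p\times p$ covariance matrix it holds outside a finite set of scalar penalties, and the largest possible size of this set is $2^{\Theta(p^2)}$. A single regularization path can visit $2^{(1/2-o(1))p^2}$ graphs, and the constant $1/2$ is optimal. For a matrix of penalties, the formula always returns the Clarke subgradient of least norm in a natural metric.

## 1 Introduction

Given an empirical covariance matrix $S\succeq0$ of size $p$, the Graphical Lasso (GLASSO) [1, 2] estimates a sparse precision matrix by

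$$\hat\Theta(\Lambda)=\operatorname*{argmin}_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\sum_{i,j}\Lambda_{ij}|\Theta_{ij}|. \tag{1}$$

Here $\Lambda$ is symmetric with positive entries. In the *scalar case* all its entries equal $\lambda>0$, and we write $\hat\Theta(\lambda)$. Selecting the penalty with a $C^1$ criterion $\mathcal C$ leads to the bilevel problem

$$\min_\Lambda\ \mathcal L(\Lambda),\qquad \mathcal L(\Lambda)=\mathcal C(\hat\Theta(\Lambda)). \tag{2}$$

A standard choice is the hold-out criterion $\mathcal C(\Theta)=-\log\det\Theta+\langle S_{\rm test},\Theta\rangle$.

Gradient methods for (2) need the Jacobian of $\hat\Theta$. Pouliquen, Gonçalves, Massias and Vayer [3, Props. 3 and 4] obtained it in closed form under a non-degeneracy assumption on the solution. That assumption can fail on a whole interval of penalties, as we show below. Their result does not say what the formula computes at degenerate points, or how often it is wrong.

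We remove the assumption and answer both questions. In the scalar case (Section 2), the formula is correct whenever a derivative exists, and we give an exact test for this. We call the remaining values of $\lambda$ *kinks*. With $d=p(p-1)/2$ and $p\ge49$, our main result is

$$2^{\,p^2/2-12p^{3/2}}-1\ \le\ \max_{S\succeq0}\#\{\text{kinks}\}\ \le\ d\,2^p\,6^d. \tag{3}$$

In the matrix case (Section 3), we identify what the formula computes at every $\Lambda$. The lower bound in (3) is proved in Section 4. The same instances make the path visit $2^{(1-o(1))d}$ of the $2^d$ graphs on $p$ vertices, and give the hold-out objective $2^{(1-o(1))d}$ separated local minima.

**Related work.** Bertrand et al. [4] differentiate Lasso-type estimators under non-degeneracy. Without it, Bolte et al. [5] obtain conservative Jacobians, and Pérez-Aros et al. [6] develop a subdifferential calculus for the weighted elastic net. Červinka [7] describes optimal values and local minimizers for feature-wise penalties. Proposition 1 and the limiting Jacobians in Theorem 3 specialize classical sensitivity analysis [8, 9, 10], and we prove them directly. To our knowledge, the bounds (3), the construction of Section 4 and the least-norm property are new.

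The GLASSO path can be traced by differential equations [11], and its connected components are nested [12]. Semialgebraicity shows that it has finitely many kinks, but we know of no earlier estimate of their number. Exponential examples exist for linear complementarity problems [13, 14] and support vector machines [15]. The closest result is that of Mairal and Yu [16]: a Lasso path with $m$ variables can have $(3^m+1)/2$ segments.

That result does not transfer with $m$ of order $p^2$. The Gram matrix of a Lasso is free, whereas the GLASSO Hessian $\Theta^{-1}\otimes\Theta^{-1}$ has only $O(p^2)$ parameters. One row of (1) is a Lasso, but with only $p-1$ variables. We borrow triangular complementarity systems from [13], separation of scales from [16], and repeated folding from the study of ReLU networks [17]. The new step is to fit such a system into almost all the entries of one precision matrix.

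**Notation.** The space $\mathbb S^p$ of symmetric matrices carries the trace inner product and its norm. The Hadamard product is $\odot$, and $\chi_k$ is the $k$-th standard basis vector. An *entry* is an unordered pair $e=\{i,j\}$, possibly with $i=j$. The matrix $E_e$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. For a set $T$ of entries, $X_T$ is $X$ with the entries outside $T$ set to zero, and $\mathbb S_T=\{X\in\mathbb S^p:X=X_T\}$.

Given $W\succ0$, we write $P_TR$ for the unique $X\in\mathbb S_T$ with $(WXW)_T=R_T$. After vectorization, $P_T$ is $[(W\otimes W)_{T,T}]^{-1}$ padded with zeros.

## 2 The scalar case

We begin with facts that hold for every $\Lambda$. The objective in (1) is strictly convex and is at least $-\log\det\Theta+(\min_i\Lambda_{ii})\operatorname{tr}\Theta$. So the solution $\Theta$ exists, is unique, and stays in a compact subset of the positive definite cone when $(S,\Lambda)$ varies locally. With $W=\Theta^{-1}$, it is characterized by

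$$W-S=\Lambda\odot Z,\qquad |Z_e|\le1,\qquad Z_e=\operatorname{sign}\Theta_e\ \text{ if }\Theta_e\ne0. \tag{4}$$

Define the support and the degenerate set by

$$A=\{e:\Theta_e\ne0\},\qquad B=\{e\notin A:|Z_e|=1\}.$$

The assumption of [3] is $B=\emptyset$. Under it, [3, Prop. 3] states that the derivative of $\lambda\mapsto\hat\Theta(\lambda)$ is

$$J=-P_AZ. \tag{5}$$

Without the assumption, one-sided derivatives still exist.

**Proposition 1.** *The solution of (1) is locally Lipschitz in $(S,\Lambda)$. Consider data $(S_\eta,\Lambda_\eta)=(S,\Lambda)+\eta(\dot S,\dot\Lambda)+o(\eta)$ with $S_\eta\succeq0$, and let $\Theta_\eta,Z_\eta$ be given by (4). Put $R=\dot S+Z\odot\dot\Lambda$. As $\eta\downarrow0$, the matrices*

$$\Delta_\eta=(\Theta_\eta-\Theta)/\eta,\qquad Y_\eta=\Lambda_\eta\odot(Z-Z_\eta)/\eta$$

*converge to the unique solution $(\Delta,Y)$ of*

$$\begin{gathered}W\Delta W+R=Y,\qquad Y_A=0,\qquad \Delta\in\mathbb S_{A\cup B},\\ Z_e\Delta_e\ge0,\quad Z_eY_e\ge0,\quad \Delta_eY_e=0\qquad(e\in B).\end{gathered} \tag{6}$$

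*Proof.* For two sets of data, (4) gives $\langle\Lambda\odot(Z'-Z),\Theta-\Theta'\rangle\le0$. Since $W'-W=W'(\Theta-\Theta')W$, there is locally a constant $c>0$ such that

$$c\|\Theta-\Theta'\|^2\le\langle W'-W,\Theta-\Theta'\rangle\le(\|S'-S\|+\|\Lambda'-\Lambda\|)\,\|\Theta-\Theta'\|.$$

So $\Theta$, $W$ and $Z$ are locally Lipschitz. In particular:

$(\ast)$ For nearby data, the support $T$ satisfies $A\subset T\subset A\cup B$, and the signs on $T$ are those of $Z$.

By $(\ast)$ and (4), for small $\eta$ the pair $(\Delta_\eta,Y_\eta)$ satisfies every condition of (6) after the first. Subtracting the two instances of (4) gives $W_\eta\Delta_\eta W+R+o(1)=Y_\eta$. The pairs are bounded, and all their limit points solve (6).

Finally, two solutions of (6) satisfy

$$\langle\Delta-\Delta',W(\Delta-\Delta')W\rangle=-\langle\Delta,Y'\rangle-\langle\Delta',Y\rangle\le0,$$

so they coincide. ∎

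We can now describe the exact domain of validity of (5).

**Theorem 2.** *Let $S\succeq0$ be arbitrary.*

*(a) The path $\hat\Theta$ is differentiable at $\lambda>0$ if and only if*

$$(WJW+Z)_B=0, \tag{7}$$

*and its derivative is then given by (5).*

*(b) There are at most $d\,2^p6^d$ kinks, and the path is $C^1$ away from them.*

*Proof.* (a) Let $(\Delta^\pm,Y^\pm)$ solve (6) with $R=\pm Z$. By Proposition 1, differentiability means $\Delta^-=-\Delta^+$. In that case $Y^-=-Y^+$, and the sign conditions force $\Delta^+_B=Y^+_B=0$. Thus $\Delta^+\in\mathbb S_A$ and $(W\Delta^+W+Z)_{A\cup B}=0$, which gives $\Delta^+=J$ and (7). Conversely, under (7) the pairs $\pm(J,\,WJW+Z)$ solve the two systems.

(b) At each kink, choose $e\in B$ with $(WJW+Z)_e\ne0$. Call $(A,e,Z_{A\cup\{e\}})$ the *type* of the kink. Diagonal entries always lie in $A$ and have sign $+1$, so there are at most $2d\cdot3^{d-1}$ types.

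Fix a type. Take as unknowns $\lambda$, the $\Theta_f$ for $f\in A$, and the $W_f$ for $f\notin A\cup\{e\}$. These are $d+p$ unknowns. Complete the two matrices by $\Theta_f=0$ off $A$ and $W_f=S_f+\lambda Z_f$ on $A\cup\{e\}$. Every kink of this type gives a solution of

$$\Theta W+W\Theta=2I, \tag{8}$$

which consists of $d+p$ equations of degree at most two.

We claim that this solution is nonsingular. Let $(\dot\lambda,\dot\Theta,\dot W)$ lie in the kernel of the linearization of (8), and set $X=\dot W+W\dot\Theta W$. The linearized equation reads $\Theta X+X\Theta=0$, so $X=0$ because $\Theta\succ0$. On $A$, this says $\dot\Theta=\dot\lambda J$. At $e$, it then says $\dot\lambda(Z+WJW)_e=0$. Hence $\dot\lambda$, $\dot\Theta$ and $\dot W$ all vanish.

By Bézout's inequality, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees [18, §11.5]. Each type therefore accounts for at most $2^{d+p}$ kinks, which gives the bound.

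Where (7) holds, $J=-P_TZ$ for every $T$ with $A\subset T\subset A\cup B$. Continuity of the derivative follows from $(\ast)$ and the continuity of each $P_T$ in $W$. ∎

**Random data.** Fix $\lambda$ and let $S=X^\top X/n$, where $X\in\mathbb R^{n\times p}$ has a density. Multiplying $X$ by $c>0$ multiplies the kinks by $c^2$. The Borel set of those $X$ for which $\lambda$ is a kink thus meets every ray in finitely many points, so it is null. Formula (5) therefore holds almost surely for every sample size, including $n<p$.

**Degeneracy on an interval.** Let

$$S^{-1}=\begin{pmatrix}1&1&1&1&0\\1&8&-1&-1&1\\1&-1&8&-1&-1\\1&-1&-1&8&-1\\0&1&-1&-1&8\end{pmatrix}.$$

This matrix is positive definite, since the Schur complement of its first entry is strictly diagonally dominant. Let $Z$ be its sign matrix with zeros replaced by $1$, and let $v$ be its first column. Then $Sv=\chi_1$ and $Zv=4\chi_1$, so the first column of $(S+\lambda Z)^{-1}$ is $v/(1+4\lambda)$.

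By (4), for all small $\lambda$ we have $\hat\Theta(\lambda)=(S+\lambda Z)^{-1}$ and $\{1,5\}\in B$. On this interval the assumption of [3] fails everywhere, while (5) holds everywhere.

## 3 Matrix of hyperparameters

We now let $\Lambda$ vary among symmetric matrices with positive entries. Put $G=\nabla\mathcal C(\Theta)$. For $A\subset T\subset A\cup B$, define

$$J_T[\dot\Lambda]=-P_T(Z\odot\dot\Lambda),\qquad H_T=J_T^*[G]=-Z\odot P_TG.$$

On symmetric perturbations, the Jacobian of [3, Prop. 4] is $J_A$, and the resulting hypergradient is $H_A$.

Recall that the Clarke Jacobian is the convex hull of the limits of Jacobians at nearby points of differentiability. For the real function $\mathcal L$ it is denoted by $\partial\mathcal L$. Let $K$ be the Hessian operator $X\mapsto WXW$, and equip $\mathbb S_{A\cup B}$ with the norm $\|H\|_K=\|K^{1/2}(Z\odot H)\|$.

**Theorem 3.** *For every $S\succeq0$ and every $\Lambda$:*

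*(a) $\hat\Theta$ is differentiable at $\Lambda$ if and only if $B=\emptyset$.*

*(b) Its Clarke Jacobian is a polytope with exactly $2^{|B|}$ vertices, namely the $J_T$.*

*(c) $H_A$ is the unique element of $\partial\mathcal L(\Lambda)$ of least norm $\|\cdot\|_K$. In particular, $0\in\partial\mathcal L(\Lambda)$ if and only if $H_A=0$, that is, $G_A=0$.*

*Proof.* (a) If $B=\emptyset$, Proposition 1 gives the linear directional derivative $J_A$. For a locally Lipschitz map this implies differentiability.

If $e\in B$, the direction $\dot\Lambda=E_e$ gives $(\Delta,Y)=(0,Z_eE_e)$. The direction $-E_e$ cannot give $\Delta=0$, since that would force $Z_eY_e=-1$. So the directional derivative is not linear.

(b) By (a) and $(\ast)$, every limit of Jacobians is some $J_T$. Conversely, fix $T$ and put $\Theta_\eta=\Theta+\eta Z_{T\setminus A}$. Define

$$(\Lambda_\eta)_e=\begin{cases}|(\Theta_\eta^{-1}-S)_e|&e\in T,\\ |(\Theta_\eta^{-1}-S)_e|+\eta&e\in B\setminus T,\\ \Lambda_e&\text{otherwise.}\end{cases}$$

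Then $\Lambda_\eta\to\Lambda$. For small $\eta>0$, (4) shows that $\Theta_\eta=\hat\Theta(\Lambda_\eta)$, with support $T$ and no degenerate entry. So $J_T$ is a limit of Jacobians.

The linear map $J\mapsto-K^{1/2}J[Z\odot K^{1/2}(\cdot)]$ sends $J_T$ to $\Pi_T=K^{1/2}P_TK^{1/2}$, the orthogonal projector onto $K^{1/2}\mathbb S_T$. These projectors are distinct, and each is an extreme point of $\{\Pi:0\preceq\Pi\preceq\mathrm{Id}\}$. Hence no $J_T$ is a convex combination of the others.

(c) Clarke's chain rule is an equality when the outer function is $C^1$ [19, Thm. 2.6.6]. So $\partial\mathcal L(\Lambda)$ is the convex hull of the $H_T$. We have

$$K^{1/2}(Z\odot H_T)=-\Pi_TK^{-1/2}G,\qquad \Pi_A\Pi_T=\Pi_A.$$

Thus $\Pi_AK^{1/2}(Z\odot H)=K^{1/2}(Z\odot H_A)$ for every $H\in\partial\mathcal L(\Lambda)$. Pythagoras' theorem gives $\|H\|_K^2=\|H_A\|_K^2+\|H-H_A\|_K^2$. ∎

## 4 Worst-case instances

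We return to the scalar case and show that the order $p^2$ of the exponent in Theorem 2 cannot be lowered, even for standardized or generic data.

**Theorem 4.** *Let $b\ge3$ be an integer, $p\ge b^2+7b+3$ and $F=b^2(b-1)(b-2)/2$. There exist $S_{\rm test}\succ0$ and an open set of positive definite $p\times p$ matrices, containing a correlation matrix, such that for every $S$ in this set:*

*(a) the path $\hat\Theta(\lambda)$ takes at least $2^F$ different supports;*

*(b) it has at least $2^F-1$ kinks;*

*(c) the hold-out objective $\mathcal L$ has at least $2^{F-2}$ local minimizers lying in distinct connected components of one sublevel set.*

For $p\ge49$, take $b=\lfloor\sqrt p\rfloor-4$. Then

$$F\ge\tfrac12(b-1)^4\ge\tfrac12(\sqrt p-6)^4\ge\tfrac12p^2-12p^{3/2},$$

which gives the lower bound in (3).

The proof has three steps. We build a triangular complementarity problem whose solution oscillates. We then realize its matrix, approximately and up to scaling, inside a Kronecker square. Finally we make that problem the linearization (6) of a GLASSO path.

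**A triangular system.** For a triple $(M,q,g)$ of size $N$ and $t\in[0,1]$, consider

$$w=My+q-tg,\qquad y\ge0,\quad w\ge0,\quad y_kw_k=0\ \ (1\le k\le N). \tag{9}$$

If $M$ is symmetric positive definite, (9) is the optimality system of a strongly convex quadratic program on the orthant. It then has a unique solution, continuous in $t$. For positive diagonal $Q,Q'$, the *rescaled* triple $(QMQ',Qq,Qg)$ has the solutions $(Q'^{-1}y,Qw)$.

Call the indices $1,\dots,N$ *gates*. Suppose each gate is labelled as a *wire* or a *fold*, that gate $1$ is a wire, and that there are $F$ folds. For $l>1$, let $\pi(l)$ be the last wire strictly before $l$. Let $L$ be the unit lower triangular matrix with, for $k<l$,

$$L_{lk}=\begin{cases}-1&k=\pi(l),\\ 2&\pi(l)<k<l,\\ 0&k<\pi(l).\end{cases}$$

Let $q^0_l=2^{-s}$ if $l$ is the $s$-th fold, and $q^0_l=0$ if $l$ is a wire. Write $*$ for the last fold, and put $t_j=(j-\frac12)2^{-F}$ for $1\le j\le2^F$.

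We call a triple *oscillating* if (9) has a unique solution for every $t\in[0,1]$ and the following hold.

- **(O1)** Every coordinate of $y(t_j)+w(t_j)$ is positive, and the vectors $w(t_j)$ have pairwise distinct supports.
- **(O2)** $w(t_j)+w(t_{j+1})\ne2w\big(\frac{t_j+t_{j+1}}2\big)$ for $1\le j<2^F$.
- **(O3)** $\max_{j\equiv2,3}w_*(t_j)<\min_{j\equiv0,1}w_*(t_j)$, with congruences modulo $4$.

Rescaling preserves these properties.

**Lemma 5.** *There is $\nu>0$ with the following property. If $\|M-L\|<\nu$, $\|g-\chi_1\|<\nu$, and (9) is uniquely solvable for $(M,q^0,g)$ at every $t\in[0,1]$, then this triple is oscillating.*

*Proof.* First take $(M,g)=(L,\chi_1)$. Let $\phi_s(t)=\operatorname{dist}(t,2^{1-s}\mathbb Z)$. On $[0,1]$,

$$\phi_0(t)=t,\qquad \phi_s=\phi_{s-1}-2(\phi_{s-1}-2^{-s})_+.$$

By induction on $l$, row $l$ of (9) reads $y_l-w_l=\phi_s-q^0_l$, where $s$ is the number of folds strictly before $l$. So the solution is unique. A wire preceded by $s$ folds has $(y_l,w_l)=(\phi_s,0)$, and the $s$-th fold has

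$$y_l=(\phi_{s-1}-2^{-s})_+,\qquad w_l=(2^{-s}-\phi_{s-1})_+.$$

For $s\le F$, the number $\phi_s(t_j)$ is an odd multiple of $2^{-F-1}$. This gives the positivity in (O1). Moreover $\phi_F(t_j)=2^{-F-1}$ for all $j$, and $\phi_{s-1}$ is determined by $\phi_s$ and the sign of $\phi_{s-1}-2^{-s}$. So the support of $w(t_j)$ determines $t_j$, which proves (O1).

At the midpoint of $[t_j,t_{j+1}]$, $\phi_F$ equals $0$ or $2^{-F}$. Since $\phi_F=t-2\sum_{\text{folds }l}y_l$, the second difference of $y$ at these three points is nonzero. As $L$ is invertible, (O2) follows. Finally, $w_*(t_j)$ equals $2^{-F-1}$ for $j\equiv0,1$ and $0$ otherwise, which gives (O3).

Now let $(M,g)\to(L,\chi_1)$ with $t$ fixed. A solution $y$ with support $I$ satisfies $M_{II}y_I=(tg-q^0)_I$. All principal submatrices of $L$ are invertible, so the solutions stay bounded. They therefore converge to the unique solution of the limit problem. Properties (O1)–(O3) involve finitely many values of $t$, and by complementarity they reduce to strict inequalities and non-equalities. Hence they persist. ∎

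**Embedding in a Kronecker square.** Given distinct off-diagonal entries $e_1,\dots,e_N$ and $\Omega\succ0$, define

$$M(\Omega)_{lk}=(\Omega E_{e_k}\Omega)_{e_l}=\tfrac12\langle E_{e_l},\Omega E_{e_k}\Omega\rangle.$$

This matrix is symmetric positive definite.

**Lemma 6.** *Let $p'\ge b^2+7b+1$. There exist a sequence of gates with $F$ folds, distinct off-diagonal entries $e_1,\dots,e_N$, matrices $\Omega_\varepsilon\in\mathbb S^{p'}$ vanishing at these entries, and positive diagonal matrices $U_\varepsilon$ with $U_\varepsilon\chi_1=\chi_1$, such that as $\varepsilon\downarrow0$,*

$$\Omega_\varepsilon\to I,\qquad U_\varepsilon^{-1}M(\Omega_\varepsilon)U_\varepsilon\to L.$$

*Proof.* The gates will sweep most of the lower triangle of a $b^2\times b^2$ block, row by row. A further $O(b)$ vertices carry the signal from the end of each row to the start of the next.

*The graph.* Take *main vertices* $i=1,\dots,b^2$. Write $i=(a-1)b+r$ with $a=a(i)$ and $r=r(i)$ in $\{1,\dots,b\}$, and let $V_a=\{i:a(i)=a\}$, listed in increasing order. Add vertices $c_0,\dots,c_b$, and vertices $u_a,v_a,v'_a,u'_a,f_r,f'_r$ for $1\le a,r\le b$. Pad with isolated vertices up to $p'$. Choose positive numbers $\sigma_a$ recursively so that

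$$\sigma_a>b\Big(8+(b+1)\sum_{a'\le a-2}\sigma_{a'}\Big). \tag{10}$$

Each edge has a length $\ell$ and a coefficient $\kappa$. There are three families of edges.

1. For each $a$, the list $(c_{a-1},V_a,c_a)$ of $b+2$ vertices forms a clique. Two members that are $m$ positions apart are joined with length $m\sigma_a$. The coefficient is $-1$ if one of them is $c_{a-1}$, and $2$ otherwise.
2. For $3\le a\le b$, there is a path $c_{a-2},u_a,v_a,v'_a,u'_a,c_0$. Its edges have length $1$ and coefficient $-1$.
3. For $2b<i<b^2$, there is a path $i,f_{r(i)},f'_{r(i)},i+1$. Its edges have length $1$ and coefficient $1$. An edge named several times is included once.

Set $\ell(x,x)=0$ and $\kappa(x,x)=1$. For distinct non-adjacent vertices, set $\ell=\infty$ and $\kappa=0$. Define

$$(\Omega_\varepsilon)_{xz}=\kappa(x,z)\,\varepsilon^{\ell(x,z)}.$$

Then $\Omega_\varepsilon\to I$.

*The gates.* Each gate is an ordered pair $(x_k,z_k)$ of vertices, and $e_k=\{x_k,z_k\}$. Process $i=2b+1,\dots,b^2$ in order, with $a=a(i)$ and $r=r(i)$. First list the pairs $(i,z)$, where $z$ runs through

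$$c_0,\ V_1,\ c_1,\ \dots,\ V_{a-2},\ c_{a-2}.$$

Then, if $i<b^2$, list the four pairs

$$(i,u_a),\quad(f_r,v_a),\quad(f'_r,v'_a),\quad(i+1,u'_a).$$

A gate is a fold if its second coordinate is a main vertex, and a wire otherwise. The number of folds is $\sum_{a=3}^bb^2(a-2)=F$.

Put $\delta(k,l)=\ell(x_k,x_l)+\ell(z_k,z_l)$. Define heights by $h_1=0$ and $h_{k+1}=h_k+\delta(k,k+1)$. They are finite and strictly increasing. The passage from $(i,c_{a-2})$ to $(i+1,c_0)$ adds $1+2+2+2+1=8$ to the height.

*Claim 1. For all $k,l$, possibly equal, $\ell(x_k,z_l)+\ell(z_k,x_l)=\infty$.*

Suppose the sum is finite. If $x_k$ is not a main vertex, then $z_k$ is some $v_a$ or $v'_a$. Neither such a vertex nor any of its neighbours is the first coordinate of a gate, a contradiction. So $x_k$ is a main vertex, and by symmetry so is $x_l$.

No $u_a$ or $u'_a$ is adjacent to a main vertex. Thus $z_l$ belongs to the list $c_0,V_1,\dots,c_{a(x_l)-2}$. Every main vertex equal or adjacent to a member of this list has group index at most $a(x_l)-1$. Hence $a(x_k)<a(x_l)$. The reverse inequality follows by symmetry, which proves the claim.

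The ordered pairs are distinct by construction. Claim 1 shows that the $e_k$ are distinct off-diagonal entries at which $\Omega_\varepsilon$ vanishes. It also removes the second term of $M(\Omega)_{lk}=\Omega_{x_lx_k}\Omega_{z_kz_l}+\Omega_{x_lz_k}\Omega_{x_kz_l}$. With $U_\varepsilon=\operatorname{diag}(\varepsilon^{h_k})$, we get

$$\big(U_\varepsilon^{-1}M(\Omega_\varepsilon)U_\varepsilon\big)_{lk}=\kappa(x_k,x_l)\,\kappa(z_k,z_l)\,\varepsilon^{\delta(k,l)+h_k-h_l}. \tag{11}$$

This equals $1$ for $k=l$ and tends to $0$ for $k>l$. The next two claims treat $k<l$.

*Claim 2. If $k<l$ and $L_{lk}\ne0$, then (11) equals $L_{lk}$.*

Since $k\ge\pi(l)$, there are two cases. In the first, the gates are consecutive wires. Then the exponent is zero and the product of the coefficients is $-1$. In the second, they share their first coordinate, and their second coordinates lie in one clique list. Lengths add along that list, so the exponent is zero. The coefficient is $-1$ when $k=\pi(l)$ and $2$ otherwise.

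*Claim 3. If $k<l$ and $L_{lk}=0$, then $\delta(k,l)>h_l-h_k$.*

We may assume $\delta(k,l)<\infty$. A gate at finite $\delta$ from $(f_r,v_a)$ has second coordinate $u_a$, $v_a$ or $v'_a$. It is therefore one of

$$(i',u_a)\ \text{ with }i'\in V_a,\qquad (f_{r'},v_a),\qquad (f'_{r'},v'_a).$$

Finiteness in the first coordinate forces $r(i')=r$ or $r'=r$. So this gate is $(f_r,v_a)$ itself, its predecessor or its successor. The same argument applies to $(f'_r,v'_a)$, because the gates with second coordinate $u'_a$ are $(i'+1,u'_a)$ with $i'\in V_a$, and $i'+1$ is adjacent to $f'_r$ only if $r(i')=r$. Consecutive gates have $L_{lk}\neq0$, so $x_k$ and $x_l$ must both be main vertices.

Suppose $x_k=x_l=i$. The second coordinates paired with $i$ are among

$$u'_{a(i-1)},\ c_0,\ V_1,\ \dots,\ c_{a(i)-2},\ u_{a(i)}.$$

The only edges between these vertices are the clique edges and the two edges at the ends of this list. Each of them gives $L_{lk}\ne0$, which is excluded.

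So $x_k$ and $x_l$ are distinct adjacent main vertices. They lie in one group $V_a$, and $\delta(k,l)\ge\sigma_a$. The heights of the gates with first coordinate in $V_a$ differ by at most the right side of (10). This proves the claim.

By Claims 2 and 3, (11) tends to $L_{lk}$ in every case. ∎

**From the embedding to a covariance matrix.** It remains to arrange that the single parameter $\lambda$ acts essentially on the first gate alone, and to choose $S$.

*Proof of Theorem 4.* Apply Lemma 6 with $p'=p-2$, and let $\alpha=\frac12(\chi_{x_1}+\chi_{z_1})$. Fix $\varepsilon$ so small that $\Omega=\Omega_\varepsilon$ and $U=U_\varepsilon$ satisfy

$$\Omega-\alpha\alpha^\top\succ0,\qquad\|U^{-1}M(\Omega)U-L\|<\nu.$$

*The base point.* Add two new vertices, placed first. For $\rho>0$, set

$$\Theta_\rho=\begin{pmatrix}I_2&0\\0&\Omega-\alpha\alpha^\top\end{pmatrix}+\xi\xi^\top,\qquad\xi=(\rho,\rho,\alpha).$$

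This matrix is positive definite and its lower right block is $\Omega$. Let $D$ be diagonal with $D_{xx}^2=(\Theta_\rho^{-1})_{xx}$. By the Sherman–Morrison formula, as $\rho\to\infty$,

$$\Theta_\rho^{-1}\to\operatorname{diag}\big(I_2-\tfrac12\mathbf 1\mathbf 1^\top,\ (\Omega-\alpha\alpha^\top)^{-1}\big).$$

So $D$ stays bounded, and its first two entries tend to $1/\sqrt2$.

Let $Z$ be the sign matrix of $\Theta_\rho$ with zeros replaced by $1$. Its upper left $2\times2$ block consists of ones. For an old vertex $x$, column $x$ of $\Theta_\rho$ is $(\rho\alpha_x,\rho\alpha_x,\Omega\chi_x)$. With $\tau=2\rho^{-2}$, it follows that

$$g_k:=\tau\,(\Theta_\rho DZD\Theta_\rho)_{e_k}\ \longrightarrow\ 4\alpha_{x_k}\alpha_{z_k}=(\chi_1)_k.$$

Fix $\rho$ so large that $\|U^{-1}g-\chi_1\|<\nu$. The triple $(U^{-1}M(\Omega)U,\,q^0,\,U^{-1}g)$ is a rescaling of $(M(\Omega),Uq^0,g)$, so it is uniquely solvable. By Lemma 5, both triples are oscillating.

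Now put $\Theta=D\Theta_\rho D$. Its inverse $W$ has unit diagonal. With $Q=\operatorname{diag}(D_{x_kx_k}D_{z_kz_k})$, we have

$$M(\Theta)=QM(\Omega)Q,\qquad \tau(\Theta Z\Theta)_{e_k}=(Qg)_k.$$

Thus $(M(\Theta),q,Qg)$ is oscillating, where $q=QUq^0$. Let $(y(t),w(t))$ denote its solution.

*The data.* Choose $\lambda_0\in(0,1)$ so small that $S_0=W-\lambda_0Z\succ0$. By (4), $\Theta$ solves (1) for $(S_0,\lambda_0)$. Its degenerate set $B$ consists of all its zero entries. This set contains every $e_k$, and $Z=1$ on it.

The map $X\mapsto(\Theta X\Theta)_B$ is invertible on $\mathbb S_B$. So for any $\mu$ there is $\dot S\in\mathbb S_B$ such that $-\Theta\dot S\Theta$ equals $q_k$ at $e_k$, and equals $\mu$ at the other entries of $B$. Set

$$Y(t)=\sum_ky_k(t)E_{e_k},\qquad\Delta(t)=\Theta\big(Y(t)-\dot S-\tau tZ\big)\Theta.$$

Then $\Delta(t)_{e_k}=w_k(t)$. At the other entries of $B$, $\Delta(t)$ equals $\mu$ plus a term that is bounded on $[0,1]$ and independent of $\mu$. Fix $\mu$ so large that these entries are positive. Then $(\Delta(t),Y(t))$ solves (6) with $R=\dot S+\tau tZ$.

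Let $S_\eta$ be any family of symmetric matrices with $\|S_\eta-S_0-\eta\dot S\|<\eta^2$. Let $\Theta_\eta(t)$ and $Z_\eta(t)$ be given by (4) for the data $(S_\eta,\lambda_0+\eta\tau t)$. By Proposition 1, for each $t\in[0,1]$,

$$\Delta_\eta(t):=\frac{\Theta_\eta(t)-\Theta}{\eta}\to\Delta(t),\qquad\frac{\lambda_0(Z-Z_\eta(t))}{\eta}\to Y(t). \tag{12}$$

We show that (a)–(c) hold for $S_\eta$ when $\eta$ is small.

*Supports.* If $w_k(t_j)>0$, then (12) gives $\Theta_\eta(t_j)_{e_k}>0$. Otherwise $y_k(t_j)>0$ by (O1). Then $0<Z_\eta(t_j)_{e_k}<1$, so $\Theta_\eta(t_j)_{e_k}=0$. By (O1), the $2^F$ supports are distinct.

*Kinks.* Fix $j<2^F$. Suppose that, along a sequence $\eta\to0$, no $t\in(t_j,t_{j+1})$ corresponds to a kink. By Theorem 2, $\Delta_\eta$ is $C^1$ on that interval, and its derivative is $\tau$ times (5). The data tend to $(S_0,\lambda_0)$ uniformly in $t$. So this derivative is uniformly within $o(1)$ of the finite set

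$$\{-\tau P_TZ:A\subset T\subset A\cup B\},$$

computed at $\Theta$. Being continuous, it stays within $o(1)$ of a single element of this set. After passing to a subsequence, that element does not depend on $\eta$.

Integrating and using (12), we find that $\Delta$ is affine on $[t_j,t_{j+1}]$. This contradicts (O2). So for small $\eta$, each of the $2^F-1$ disjoint open intervals contains a kink.

*Local minima.* Take $S_{\rm test}=W+\beta E_{e_*}$, with $\beta>0$ small enough that $S_{\rm test}\succ0$. Then $\nabla\mathcal C(\Theta)=\beta E_{e_*}$, and (12) gives

$$\mathcal L(\lambda_0+\eta\tau t_j)=\mathcal C(\Theta)+2\beta\eta\,w_*(t_j)+o(\eta).$$

By (O3), for small $\eta$ there is a level strictly above all these values for $j\equiv2,3$ and strictly below them for $j\equiv0,1$. For $0\le m<2^{F-2}$, the minimum over $t\in[t_{4m+1},t_{4m+4}]$ is therefore interior and below that level, while both endpoints are above it. This proves (c).

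*Openness and normalization.* The family $S_\eta$ was arbitrary, so for small $\eta$ the conclusions hold on the whole open ball of radius $\eta^2$ about $S_0+\eta\dot S$. This ball consists of positive definite matrices. Its centre has constant diagonal $1-\lambda_0$, because $\dot S\in\mathbb S_B$ has zero diagonal.

Divide $S$, $S_{\rm test}$ and $\lambda$ by $1-\lambda_0$. This multiplies $\hat\Theta$ by a constant, shifts $\mathcal L$ by a constant, and turns the centre into a correlation matrix. ∎

## Conclusion

The Jacobian formula of [3] does not need non-degeneracy. With one penalty, it is the derivative outside a finite set described by (7), whose worst-case size is $2^{\Theta(p^2)}$. With a matrix of penalties, it gives the least-norm Clarke subgradient at every point.

For the number of graphs on a path, we have determined the constant in the exponent. For the number of kinks we have not: the maximum lies between $2^{(1-o(1))d}$ and $6^{(1+o(1))d}$. Our instances use two nearly collinear variables and have very closely spaced kinks, so they leave open how many kinks a typical sample produces.

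## References

[1] O. Banerjee, L. El Ghaoui, A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR*, 2008.

[2] J. Friedman, T. Hastie, R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 2008.

[3] C. Pouliquen, P. Gonçalves, M. Massias, T. Vayer. Implicit differentiation for hyperparameter tuning the weighted Graphical Lasso. arXiv:2307.02130, 2023.

[4] Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort, J. Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR*, 2022.

[5] J. Bolte, T. Le, E. Pauwels, A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. *NeurIPS*, 2021.

[6] P. Pérez-Aros, E. Vilches, D. Villacís. A variational analysis approach for bilevel hyperparameter optimization with sparse regularization. Optimization Online, 2025.

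[7] M. Červinka. Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: optimal value and local minimizers. arXiv:2612.50552.

[8] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 1980.

[9] K. Jittorntrum. Solution point differentiability without strict complementarity in nonlinear programming. *Math. Programming Study*, 1984.

[10] J.-S. Pang, D. Ralph. Piecewise smoothness, local invertibility, and parametric analysis of normal maps. *Math. Oper. Res.*, 1996.

[11] H. Zhou, Y. Wu. A generic path algorithm for regularized statistical estimation. *JASA*, 2014.

[12] R. Mazumder, T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *JMLR*, 2012.

[13] K. G. Murty. Computational complexity of complementary pivot methods. *Math. Programming Study*, 1978.

[14] Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming*, 1979.

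[15] B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012.

[16] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[17] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
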